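# Can We Prove Batch State Evolution Without Inverting a Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experiment with network interference, each outcome depends on all the others through an unobserved network. The batch state evolution theorem of Shirani, Luo, Overman, Xiong and Bayati (2025) states that the outcome distribution of a large subpopulation nevertheless follows a low-dimensional recursion. Their proof applies Gaussian conditioning in every period and carries eight induction hypotheses. We give a short, self-contained proof made of one exact identity, one law of large numbers and one deterministic induction. It inverts no matrix and needs no Lipschitz or non-degeneracy condition. The printed statement is false if read literally, so we prove it with the repairs that explicit counterexamples call for. We also determine exactly how fast a subpopulation must grow for almost sure convergence.

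## 1. Introduction

A randomized experiment is easiest to analyze when treating one unit leaves the others unaffected. In a vaccination campaign or on an online platform, this rarely holds: a treatment changes one outcome, and that change spreads through the network in later periods. Shirani et al. (2025), cited below as [S], estimate and validate counterfactuals in this setting by following many subpopulations, or *batches*, of a single experiment. Their method rests on the following result (Theorem B.1 of [S], of which their Theorem 4.1 is a special case).

**Batch state evolution (informal statement).** *In a large population with Gaussian interference, a typical unit of a batch evolves as though the network supplied only a mean effect and an independent Gaussian process. The parameters of both are computed recursively from the population.*

The difficulty is that the same random matrix acts in every period, on vectors that depend on it. The proof in [S] computes the conditional law of this matrix given the past, which involves the inverse of a Gram matrix. Its induction must therefore establish that two limiting Gram matrices are positive definite, that regression coefficients converge, and that five second-moment identities hold. It also invokes a new conditional law of large numbers at each step. This raises a question: "How much of this machinery does the theorem need?"

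We show that it can all be removed. By a known Gram–Schmidt argument, the random part of the interference at time $t$ equals $Z\beta_t$. Here $Z$ is a single standard Gaussian matrix with $T$ columns, and $\beta_t\in\mathbb R^T$ depends on $Z$. Our observation is that *this dependence never has to be analyzed, and $\beta_t$ need not be shown to converge*. We apply the law of large numbers to $Z$ once and fix a realization. The vectors $\beta_t$ are then bounded, so they converge along subsequences. The limiting outcome distribution depends only on their inner products, and the recursion determines those.

This work makes three contributions. First, it gives the proof just described, for the full class of outcome functions, test functions and moment exponents in [S], with arbitrary memory and without their non-degeneracy assumption. Second, it corrects the statement and finds the sharp condition for almost sure convergence. Third, it derives the decomposition rule and the consistency theorem of [S] as short corollaries, removing a logarithmic factor from the former.

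Section 2 reviews earlier work. Section 3 states the theorem and compares it with the original, Section 4 gives the corollaries, and Section 5 concludes. The complete proof of the theorem is Appendix A.

## 2. Related Literature

State evolution for experiments with interference was introduced by Shirani and Bayati (2024) and extended to batches and heterogeneous networks in [S]. Both use the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Overman et al. (2026) apply the batch theorem, and we know of no second proof of it. Similar limit equations arise for random recurrent neural networks, where Moynot and Samuelides (2002) obtain them by large deviations; see Touboul (2026) for a survey.

Proofs of related theorems usually exclude singular covariances or treat them separately. Berthier et al. (2020) perturb the iteration, Yang (2019) proves a rank stability lemma, and Agazzi et al. (2026) first eliminate degenerate steps. The closest simplification is that of Reeves (2025), who couples the iterates with a conditionally Gaussian process. He obtains finite-sample bounds and allows non-separable functions, but his bounds assume Lipschitz functions and a positive definite covariance. The functions in [S] are only continuous, so a Lipschitz stability estimate is not available here.

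The ingredients of our proof are not new. Lemma A.1 is a form of the representation used by Lu (2021), Li and Wei (2022) and Reeves (2025). Related representations appear in the recent preprints arXiv:2612.20896 and arXiv:2612.43392. A version also appears in [S], where it is used for the finite-sample decomposition but not for state evolution. The Wasserstein formulation follows Feng et al. (2022), and compactness followed by identification of the limit is classical in mean-field theory (Sznitman, 1991). Our contribution is to apply that compactness argument pathwise to the Gram–Schmidt coefficients, which replaces the whole conditioning induction.

## 3. The Batch State Evolution Problem

### 3.1. Potential Outcome Specification

Fix a horizon $T\ge1$ and an exponent $k\ge2$. The population is $P=\{1,\dots,N\}$, and $S\subseteq P$ is a batch with $|S|\to\infty$ as $N\to\infty$. The letter $B$ always stands for either $P$ or $S$.

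Unit $i$ has an initial outcome $Y_0^i$, a treatment vector $W^i$ and a covariate vector $X^i$, all of fixed dimension. As in [S], observation noise is included among the covariates. The mean interference matrix $M_t$ has entries $m_t^{ij}/N$, and unit $i$ has an *intensity* $\bar m_t^i$, its limiting row average. In the notation of [S], $m_t^{ij}=\mu^{ij}+\mu_t^{ij}$ and $\bar m_t^i=\bar\mu^i+\bar\mu_t^i$. We collect the attributes of unit $i$ in
$$\xi^i=(Y_0^i,W^i,X^i,\bar m_0^i,\dots,\bar m_{T-1}^i).$$
The attributes, mean matrices and batch are deterministic and may depend on $N$. Random ones that are independent of the Gaussian matrices, and satisfy the assumptions almost surely, are covered by conditioning.

Functions act on arrays unit by unit, and $Y_{1:t}=(Y_1,\dots,Y_t)$. For $0\le t<T$, outcomes evolve according to
$$U_t=g_t(\xi,Y_{1:t}),\qquad Y_{t+1}=(A+A_t)U_t+M_tU_t+h_t(\xi,Y_{1:t}).\tag{3.1}$$

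Let $CP(a)$ be the class of continuous functions satisfying $|f(x)|\le c(1+|x|^a)$ for some $c$, where $|x|$ is the Euclidean norm. For an array $v=(v^i)_{i\in P}$ of vectors, put
$$\langle v\rangle_B=\frac1{|B|}\sum_{i\in B}v^i,\qquad \|v\|_B=\langle|v|^k\rangle_B^{1/k}.$$
We write $v\to_B V$ if $\mathbb E|V|^k<\infty$ and $\langle\psi(v)\rangle_B\to\mathbb E\psi(V)$ for every $\psi\in CP(k)$.

**Assumption 3.1 (Gaussian interference).** The $N\times N$ matrices $A,A_0,\dots,A_{T-1}$ are independent. The entries of $A$ are i.i.d. $\mathcal N(0,\sigma^2/N)$, and those of $A_t$ are i.i.d. $\mathcal N(0,\sigma_t^2/N)$. Zero variances are allowed.

**Assumption 3.2 (Growth).** For all $t$, $g_t\in CP(k/2)$ and $h_t\in CP(1)$.

**Assumption 3.3 (Convergent attributes and interference pattern).** For both choices of $B$ and all $t$:

- (i) $\xi\to_B\xi^B$ for some random vector $\xi^B$.
- (ii) The row sizes $r_t^i=\big(N^{-1}\sum_j(m_t^{ij})^2\big)^{1/2}$ satisfy $\sup_N\|r_t\|_B<\infty$.
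- (iii) $\|M_tf(\xi)-\bar m_t\,\mathbb Ef(\xi^P)\|_B\to0$ for every bounded continuous $f$.

Part (iii) says that a typical row has mean $\bar m_t^i$ and is asymptotically uncorrelated with the attributes. Assumption 3.3 concerns only the inputs of the model, not the Gaussian matrices or the later outcomes.

### 3.2. Batch-level State Evolution

Let $c_{st}=\sigma^2+\sigma_t^2\mathbf 1\{s=t\}$, and let $\bar m_t^B$ be the corresponding coordinate of $\xi^B$. The state evolution equations are
$$
\begin{aligned}
U_t^P&=g_t(\xi^P,Y^P_{1:t}),\qquad u_t=\mathbb EU_t^P,\qquad \Sigma_{st}=c_{st}\,\mathbb E[U_s^PU_t^P],\\
Y_{t+1}^B&=\bar m_t^B u_t+G_t+h_t(\xi^B,Y^B_{1:t}),
\end{aligned}\tag{3.2}
$$
where $(G_0,\dots,G_{T-1})\sim\mathcal N(0,\Sigma)$ is independent of $\xi^B$.

These equations determine all the laws recursively. Given $(\Sigma_{rs})_{r,s<t}$, the vector $Y^P_{1:t}$ has a finite $k$th moment, so $U_0^P,\dots,U_t^P$ are square integrable. The next block $(\Sigma_{rs})_{r,s\le t}$ is a Gram matrix plus a nonnegative diagonal matrix, and hence a valid covariance.

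**Theorem 3.1 (Batch state evolution).** *Under Assumptions 3.1–3.3, for every $\psi\in CP(k)$,*
$$\frac1{|S|}\sum_{i\in S}\psi(\xi^i,Y_1^i,\dots,Y_T^i)\longrightarrow\mathbb E\,\psi(\xi^S,Y_1^S,\dots,Y_T^S)\tag{3.3}$$
*in probability. Suppose also that the batches $S=S_N$ satisfy*
$$\sum_N\exp\big(-\varepsilon|S_N|^{2/k}\big)<\infty\quad\text{for every }\varepsilon>0.\tag{3.4}$$
*Then (3.3) holds almost surely, simultaneously for all $\psi$, however the systems of different sizes are coupled.*

Condition (3.4) holds whenever $|S|/(\log N)^{k/2}\to\infty$, and in particular for $S=P$. It cannot be weakened.

**Proposition 3.1.** *Let $g_0=1$, $h_0=0$, $M_0=0$ and $c_{00}=1$, and let the systems of different sizes be independent. If (3.4) fails, then almost surely (3.3) fails for $\psi=|y_1|^k$.*

### 3.3. Relation to the Original Statement

The three terms of $Y^B_{t+1}$ in (3.2) are the mean, Gaussian and direct terms of [S]. Assumptions 3.1 and 3.2 are theirs, without the requirement $\Sigma_{00}>0$. Our statement departs from the printed one in four places, and in each the literal version is false. In the examples below, $S=P$, $g_0=1$, $h_t=0$ and $\sigma_0=1$, and all unspecified data are zero.

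1. **Attributes must converge jointly.** Assumption B.3 of [S] lists marginal limits, and the proof computes with their product. Marginal convergence is not enough: if $Y_0^i=(-1)^i$ and $X^i=(-1)^{i+N}$, then $\langle Y_0X\rangle_P=(-1)^N$. Part (i) allows any joint limit, including the product.

2. **Rows must be controlled on average.** The proof in [S] obtains $(M_tf(\xi))^i\to\bar m_t^i\,\mathbb Ef(\xi^P)$ for each fixed $i$, and substitutes this limit inside an average over $i$. For $m_0^{ij}=\mathbf 1\{j\le i\}$, every fixed row has limit law $\delta_0$, yet $\langle Y_1\rangle_P\to1/2$. Row moments need a collective bound too. For $m_t^{ij}=(-1)^j\sqrt i$ and $g_1=y_1$, we get $Y_2^i=\sqrt{i/N}\,\gamma$, where $\gamma=N^{-1/2}\sum_j(-1)^jY_1^j$ is Gaussian with variance one. Thus $\langle Y_2\rangle_P$ has no deterministic limit. Parts (ii) and (iii) hold whenever the row limits and row moment bounds of [S] are uniform in $i$, and they ask for less than that.

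3. **The mean term retains the unit's intensity.** The displayed equations of [S] have the constant $\mathbb E[\bar m_t^S]u_t$ in place of $\bar m_t^Su_t$, although their proof introduces this term as the weak limit of the unit-level means. For $m_0^{ij}=(-1)^i$, we have $\langle Y_1^2\rangle_P\to2$, while the constant version predicts $1$. The two versions agree when intensities do not depend on the unit, as in Theorem 4.1 of [S].

4. **Almost sure convergence needs (3.4).** Only $|S|\to\infty$ is assumed in [S], and no coupling across $N$ is specified. Proposition 3.1 shows that this does not suffice.

Parts (i) and (iii) cost no generality, because they are instances of the conclusion. For (i), let $\psi$ depend only on $\xi$. For (iii), take zero variances, $g_t=f$, $h_t=-\bar m_t\mathbb Ef(\xi^P)$ and $\psi=|y_{t+1}|^k$.

## 4. Outcome Decomposition and Counterfactual Estimation

The identity behind our proof also gives Theorem 4.2 and Corollary 4.1 of [S]. Their bound, taken from Li and Wei (2022), is $c\sqrt{t\log N/N}$.

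**Corollary 4.1 (Decomposition rule).** *Under Assumption 3.1,*
$$Y_{t+1}=M_tU_t+h_t(\xi,Y_{1:t})+\sqrt{\sigma^2+\sigma_t^2}\,|U_t|\,R_t,\qquad R_t=N^{-1/2}Z\theta_t,$$
*where $Z$ is an $N\times T$ standard Gaussian matrix and $\theta_t$ is a random unit vector supported on coordinates $0,\dots,t$. The Wasserstein-1 distance from the law of $R_t$ to $\mathcal N(0,I_N/N)$ is at most $c\sqrt{t/N}$, with $c$ universal. The same bound holds between $|S|^{-1/2}\sum_{i\in S}R_t^i$ and $\mathcal N(0,1/N)$.*

For estimation, let $\xi$ and $Y_t$ refer to the target treatment allocation, with intensities normalized to $\bar m_t^i=1$. Suppose $g_t$ and $h_t$ depend on a finite-dimensional parameter with true value $\vartheta_0$ and estimate $\hat\vartheta$. The estimator of [S] is $\langle\hat Y_t\rangle_P$, where
$$\hat Y_{t+1}=\langle g_t(\xi,\hat Y_{1:t};\hat\vartheta)\rangle_P+h_t(\xi,\hat Y_{1:t};\hat\vartheta).$$
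We interpret their continuous parameterization assumption as joint continuity, with growth constants bounded near $\vartheta_0$.

**Corollary 4.2 (Consistency).** *In this setting, suppose that Assumptions 3.1–3.3 hold and that $g_t,h_t$ are affine in $y_{1:t}$. If $\hat\vartheta\to\vartheta_0$ in probability, or almost surely, then $\langle\hat Y_t\rangle_P-\langle Y_t\rangle_P\to0$ in the same sense.*

## 5. Concluding Remarks

Batch state evolution follows from the law of large numbers for one Gaussian matrix and the Bolzano–Weierstrass theorem in $\mathbb R^T$. Singular covariances need no special treatment, since nothing is inverted. The argument uses a fixed horizon and the fact that the transpose of $A$ never acts. It gives no rate of convergence, and neither does the original theorem.

## References

Agazzi, A., Mosig García, E., and Trevisan, D. (2026). Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

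Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57:764–785.

Berthier, R., Montanari, A., and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 9:33–79.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Feng, O. Y., Venkataramanan, R., Rush, C., and Samworth, R. J. (2022). A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.*, 15(4).

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Lu, Y. M. (2021). Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

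Moynot, O. and Samuelides, M. (2002). Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields*, 123:41–75.

Overman, W., Shirani, S., and Bayati, M. (2026). Causal effects with unobserved unit types in interacting human-AI systems. arXiv:2603.01339.

Reeves, G. (2025). Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 200:125–135.

Shirani, S. and Bayati, M. (2024). Causal message-passing for experiments with unknown and general network interference. *Proc. Natl. Acad. Sci.*, 121(40).

[S] Shirani, S., Luo, Y., Overman, W., Xiong, R., and Bayati, M. (2025). Can we validate counterfactual estimations in the presence of general network interference? arXiv:2502.01106.

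Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.*, 1464. Springer.

Touboul, J. (2026). Universality in randomly connected neural networks: Old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.

Vershynin, R. (2018). *High-Dimensional Probability*, first edition. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Yang, G. (2019). Tensor programs I: Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478.

*The regular algorithmic capacity of the binary perceptron*. arXiv:2612.20896.

*Infinite-width limit of transformers via tensor programs*. arXiv:2612.43392.

# Appendices

**Organization.** Appendix A proves Theorem 3.1. Beyond elementary probability, it uses only the textbook Theorems C.1 and C.2 stated in Appendix C. Appendix B proves the remaining results and is not needed for the main theorem.

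## A. Technical Results

### A.1. Outcome Decomposition Rule

A vector or matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

**Lemma A.1.** *For each $N$, there are an $N\times T$ standard Gaussian matrix $Z$ and random vectors $\beta_t\in\mathbb R^T$, supported on coordinates $0,\dots,t$, such that*
$$(A+A_t)U_t=Z\beta_t,\qquad \beta_s\cdot\beta_t=c_{st}\langle U_sU_t\rangle_P.\tag{A.1}$$

**Proof.** Write $A=\sigma\Gamma_*/\sqrt N$ and $A_t=\sigma_t\Gamma_t/\sqrt N$, where $\Gamma=[\Gamma_*|\Gamma_0|\cdots|\Gamma_{T-1}]$ is standard Gaussian. (Enlarge the probability space if a variance is zero.) Let
$$v_t=N^{-1/2}(\sigma U_t,0,\dots,0,\sigma_tU_t,0,\dots,0)\in\mathbb R^{N(T+1)},$$
with $\sigma_tU_t$ in the block that multiplies $\Gamma_t$. Then $(A+A_t)U_t=\Gamma v_t$ and $v_s\cdot v_t=c_{st}\langle U_sU_t\rangle_P$.

Apply Gram–Schmidt to $v_0,\dots,v_{T-1}$ to obtain orthonormal columns $Q=[q_0|\cdots|q_{T-1}]$. If $v_t$ lies in the span of the earlier columns, use the first coordinate vector outside that span in its place. In either case $v_t\in\operatorname{span}(q_0,\dots,q_t)$, so $Z=\Gamma Q$ and $\beta_t=Q^\top v_t$ satisfy (A.1).

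It remains to find the law of $Z$. Since $\Gamma v_s=\sum_{r\le s}(q_r\cdot v_s)\Gamma q_r$, the construction computes $q_t$ from $\Gamma q_0,\dots,\Gamma q_{t-1}$ by a Borel rule, which returns orthonormal vectors for all inputs. We show, by induction on the number of vectors, that any such rule yields independent standard Gaussian products.

The vector $q_0$ is deterministic. Let the columns of $O$ be an orthonormal basis of $q_0^\perp$. By rotational invariance, $\Gamma q_0$ and $\Gamma O$ are independent and standard Gaussian. For $t\ge1$, we have $\Gamma q_t=(\Gamma O)(O^\top q_t)$. Given $\Gamma q_0$, the vectors $O^\top q_t$ follow a rule of the same kind for $\Gamma O$, with one vector fewer. Their products are therefore independent and standard Gaussian, whatever the value of $\Gamma q_0$. ∎

### A.2. A Single Law of Large Numbers

Let $\zeta^i=(\xi^i,Z^i)$, where $Z^i$ is row $i$ of $Z$. Let $\zeta^B=(\xi^B,z)$, where $z\sim\mathcal N(0,I_T)$ is independent of $\xi^B$.

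Fix a countable family $\mathcal F$ of compactly supported Lipschitz functions of $\zeta^i$ that is uniformly dense among compactly supported continuous functions. Such a family determines weak convergence of probability measures, and it is dense in $L^2$ of every Borel probability measure.

**Lemma A.2.** *Suppose (3.4) holds. Almost surely, for both $B$, all $t$ and all $f\in\mathcal F$,*
$$\text{(a)}\quad\zeta\to_B\zeta^B,\qquad\qquad\text{(b)}\quad\|M_tf(\zeta)-\bar m_t\,\mathbb Ef(\zeta^P)\|_B\to0.$$

**Proof.** Let $f\in\mathcal F$ be $L$-Lipschitz. The function $\bar f(x)=\mathbb Ef(x,z)$ is bounded and continuous. For fixed $w\in\mathbb R^N$, the map $Z\mapsto w\cdot f(\zeta)$ is $L|w|$-Lipschitz by Cauchy–Schwarz. Gaussian concentration (Theorem C.2) gives
$$\mathbb P\big(|w\cdot(f(\zeta)-\bar f(\xi))|>a|w|\big)\le2e^{-a^2/(2L^2)}.\tag{A.2}$$

(a) Take $w=\mathbf 1_B/|B|$ and $a=\varepsilon|B|^{1/2}$. The bounds are summable in $N$ by (3.4), since $|B|\ge|S|^{2/k}$. Borel–Cantelli and Assumption 3.3(i) give $\langle f(\zeta)\rangle_B\to\mathbb Ef(\zeta^B)$ almost surely. As $\mathcal F$ is countable, the empirical laws converge weakly almost surely.

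Next, $Z\mapsto\|Z\|_B$ is $|B|^{-1/k}$-Lipschitz because $k\ge2$. By Theorem C.2, (3.4) and Borel–Cantelli, $\|Z\|_B-\mathbb E\|Z\|_B\to0$ almost surely. The weak law of large numbers then forces $\mathbb E\|Z\|_B\to(\mathbb E|z|^k)^{1/k}$. Hence $\langle|\xi|^k+|Z|^k\rangle_B\to\mathbb E[|\xi^B|^k+|z|^k]$ almost surely, and Theorem C.1 gives (a).

(b) In (A.2), let $w$ be row $i$ of $M_t$, so that $|w|=r_t^i/\sqrt N$, and take $a=\varepsilon\sqrt N$. By a union bound over $i$,
$$\|M_t(f(\zeta)-\bar f(\xi))\|_B\le\varepsilon\|r_t\|_B$$
outside an event of probability at most $2Ne^{-\varepsilon^2N/(2L^2)}$. Now apply Borel–Cantelli, Assumption 3.3(ii), and Assumption 3.3(iii) for $\bar f$. ∎

### A.3. Detailed Proof of Theorem 3.1

We use one closure property. If the coordinates of $\phi$ lie in $CP(1)$, then
$$v\to_BV\ \text{ and }\ \|e\|_B\to0\quad\Longrightarrow\quad\phi(v)+e\to_B\phi(V).\tag{A.3}$$
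Indeed, $\psi\circ\phi\in CP(k)$ whenever $\psi\in CP(k)$. Adding $e$ moves the empirical law by at most $\|e\|_B$ in Wasserstein-$k$ distance, so Theorem C.1 applies.

Assume (3.4) first, and fix a realization for which the conclusions of Lemma A.2 hold. The argument is now deterministic. Start from any subsequence of population sizes.

**Induction Hypothesis.** Along a further subsequence, $\beta_s\to b_s$ for each $s<t$, with $b_r\cdot b_s=\Sigma_{rs}$ for $r,s<t$, and
$$(\zeta,Y_{1:t})\to_B(\zeta^B,Y^B_{1:t})\quad\text{for both }B.\tag{A.4}$$
Here the variables in (3.2) are realized with $G_s=b_s\cdot z$, which have the required joint law.

For $t=0$, this is Lemma A.2(a). Assume it for some $t<T$.

**Step 1: The Gaussian term.** For $s\le t$, the product $g_sg_t$ lies in $CP(k)$. By (A.1) and (A.4),
$$\beta_s\cdot\beta_t=c_{st}\langle U_sU_t\rangle_P\longrightarrow\Sigma_{st}.$$
The case $s=t$ shows that $\beta_t$ is bounded. Pass to a subsequence along which $\beta_t\to b_t$. Then $b_s\cdot b_t=\Sigma_{st}$ for $s\le t$, and
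$$\|Z\beta_t-Zb_t\|_B\le|\beta_t-b_t|\,\|Z\|_B\to0.$$

**Step 2: The mean term.** For $f\in\mathcal F$, put $\delta=\big(\mathbb E[(U_t^P-f(\zeta^P))^2]\big)^{1/2}$. The triangle inequality and Cauchy–Schwarz in each row give
$$\|M_tU_t-\bar m_tu_t\|_B\le\|r_t\|_B\big\langle(U_t-f(\zeta))^2\big\rangle_P^{1/2}+\|M_tf(\zeta)-\bar m_t\mathbb Ef(\zeta^P)\|_B+\|\bar m_t\|_B\,\delta.$$
Since $(g_t-f)^2\in CP(k)$, the square root tends to $\delta$ by (A.4). The middle term tends to zero by Lemma A.2(b). The limit superior is therefore at most $K\delta$, where $K=\sup_N(\|r_t\|_B+\|\bar m_t\|_B)<\infty$.

The variable $U_t^P$ is a square-integrable function of $\zeta^P$, so we can choose $f\in\mathcal F$ to make $\delta$ arbitrarily small. Hence $\|M_tU_t-\bar m_tu_t\|_B\to0$.

**Step 3: The next outcome.** By (3.1), (A.1) and Steps 1–2,
$$Y_{t+1}=\bar m_tu_t+Zb_t+h_t(\xi,Y_{1:t})+e,\qquad\|e\|_B\to0.$$
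The first three terms form a $CP(1)$ function of $(\zeta,Y_{1:t})$ that does not depend on $N$. So (A.3) gives (A.4) at time $t+1$, completing the induction.

At $t=T$, we conclude that every subsequence has a further subsequence along which (3.3) holds. The vectors $b_t$ may depend on the realization and the subsequence, but the right side of (3.3) does not. Therefore (3.3) holds along the full sequence, for every $\psi$.

Finally, suppose only that $|S|\to\infty$. Every deterministic subsequence of population sizes has a further subsequence along which (3.4) holds. The argument above gives almost sure convergence along it, which proves convergence in probability. ∎

## B. Proofs of the Remaining Results

**Proof of Proposition 3.1.** The variables $Y_1^i$ are i.i.d. $\mathcal N(0,1)$. Put $n=|S|$ and $\kappa=\mathbb E|G_0|^k$, and choose $\varepsilon$ for which the series (3.4) diverges. Let $E_N$ be the event that the first unit of $S$ has $|Y_1^i|^2>\varepsilon n^{2/k}$ and that the other units contribute at least $\kappa-\varepsilon^{k/2}/2$ to $\langle|Y_1|^k\rangle_S$.

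We have $\mathbb P(|G_0|>x)\ge e^{-x^2}$ for large $x$. By independence and the weak law, $\mathbb P(E_N)\ge\frac12\exp(-\varepsilon n^{2/k})$ for large $N$. The second Borel–Cantelli lemma shows that almost surely infinitely many $E_N$ occur. On each of them, $\langle|Y_1|^k\rangle_S\ge\kappa+\varepsilon^{k/2}/2$. ∎

**Proof of Corollary 4.1.** In Lemma A.1, take $\theta_t=\beta_t/|\beta_t|$, or the first coordinate vector $e_0$ if $\beta_t=0$. This gives the identity. Since $\theta_0=e_0$, the distance is zero at $t=0$.

For $t\ge1$, we use the increment argument of Schechtman (2006). Let $f:\mathbb R^N\to\mathbb R$ be 1-Lipschitz, and put $F_\theta=f(Z\theta)-f(Ze_0)$ for unit vectors $\theta$ supported on coordinates $0,\dots,t$. This process is centered.

For distinct $\theta,\theta'$, the vectors $p=(\theta+\theta')/2$ and $d=(\theta-\theta')/2$ are orthogonal, so $Zp$ and $Zd$ are independent. Given $Zp$, the increment
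$$F_\theta-F_{\theta'}=f(Zp+Zd)-f(Zp-Zd)$$
is an odd, $|\theta-\theta'|$-Lipschitz function of the standard Gaussian vector $Zd/|d|$. Theorems C.2 and C.3 give
$$\mathbb EF_{\theta_t}\le\mathbb E\sup_\theta F_\theta\le C\sqrt{t+1}\le C\sqrt{2t}.$$
Kantorovich–Rubinstein duality and scaling by $N^{-1/2}$ yield the bound. The batch bound follows because $x\mapsto|S|^{-1/2}\sum_{i\in S}x^i$ is 1-Lipschitz. ∎

**Proof of Corollary 4.2.** By passing to subsequences, it suffices to treat almost sure convergence. Fix a realization with $\hat\vartheta\to\vartheta_0$. Composing $g_t,h_t$ with the projection of the parameter onto a small closed ball around $\vartheta_0$ changes nothing for large $N$. We may then regard $\hat\vartheta$ as a covariate shared by all units.

Now $\hat Y$ obeys (3.1) with zero variances and $m_t^{ij}=1$. Theorem 3.1 gives $\langle\hat Y_t\rangle_P\to\mathbb Ey_t$, where $y_t$ solves (3.2) for $B=P$ with $G=0$. Since $g_t,h_t$ are affine and $\mathbb E[G_t\mid\xi^P]=0$, induction on $t$ gives $y_t=\mathbb E[Y_t^P\mid\xi^P]$. Thus $\mathbb Ey_t=\mathbb EY_t^P$, which is the almost sure limit of $\langle Y_t\rangle_P$ by Theorem 3.1. ∎

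## C. Auxiliary Results

**Theorem C.1** (Villani, 2009, Definition 6.8 and Theorem 6.9). *Let $p_N$ and $p$ be probability measures on $\mathbb R^d$ with finite $k$th moments, and fix any norm $\|\cdot\|$ on $\mathbb R^d$. The following are equivalent:*

1. *$\int\psi\,dp_N\to\int\psi\,dp$ for all $\psi\in CP(k)$.*
2. *$p_N\to p$ weakly and $\int\|x\|^k\,dp_N\to\int\|x\|^k\,dp$.*
3. *$p_N\to p$ in Wasserstein-$k$ distance.*

**Theorem C.2** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6). *If $Z$ is standard Gaussian and $F$ is $L$-Lipschitz for the Euclidean norm of its entries, then $\mathbb P(|F(Z)-\mathbb EF(Z)|>a)\le2e^{-a^2/(2L^2)}$ for all $a>0$.*

**Theorem C.3** (Dudley's inequality on the sphere; Vershynin, 2018, Theorem 8.1.3 and Corollary 4.2.13). *Let $(F_\theta)$ be a centered continuous process on the unit sphere of $\mathbb R^d$. Suppose that $\mathbb P(|F_\theta-F_{\theta'}|>a)\le2e^{-a^2/(2|\theta-\theta'|^2)}$ for all $a>0$ and $\theta\ne\theta'$. Then $\mathbb E\sup_\theta F_\theta\le C\sqrt d$, with $C$ universal.*
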